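\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\EU}{\mathsf U}
\newcommand{\EJ}{\mathsf J}
\newcommand{\EH}{\mathsf H}

\title{A short proof that factual objectives are harmful}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that scores actions by their outcome statistics cannot see whom those actions make worse off. The main theorem of Richens, Beard and Thompson's \emph{Counterfactual harm} says that every such objective permits needless harm after some distributional shift. We give a three-step proof that uses no lemmas and one inequality. The original argument constructs two options of equal harm and then perturbs them in both directions. We instead take two options of equal objective value, which is immediate, and exchange two outcomes once. We also make explicit the conventions on which the original proof relies, and show that the theorem is false without them.
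\end{abstract}

\section{Introduction}\label{sec:intro}

Learning algorithms usually choose an action by looking at the distribution of the outcomes that follow it. Whether the action harms someone depends on more than this distribution, because harm compares what happened to a person with what would otherwise have happened to the same person.

For example, suppose that half of all patients recover from a disease, with or without a drug. If the same half recover in both cases, the drug harms nobody. If the two halves are complementary, it kills everyone who would have recovered unaided. A trial reports the same recovery rates in both situations.

One might hope to avoid such harm by designing the objective well, for instance by penalizing interventions. Richens, Beard and Thompson (RBT) \cite[Theorem 4]{rbt} rule this out for essentially every user whose utility ranges under three actions overlap. Their proof passes through three lemmas and a further case analysis. We address two questions about it.
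\begin{description}
\item[Question 1] How little is needed to prove the theorem?
\item[Question 2] Which of the conventions used in its proof must be part of its statement?
\end{description}
Section \ref{sec:prelim} recalls the definitions. Section \ref{sec:main} states the theorem and answers both questions, and section \ref{sec:illustration} runs the argument on a treatment decision. Section \ref{sec:related} separates what is new from what is borrowed. The whole proof of the theorem is Appendix \ref{app:main}, which depends on neither of the other appendices.

\section{Preliminaries}\label{sec:prelim}

All notions in this section are from \cite{rbt}, in abbreviated notation.

\subsection{Structural causal models}

An environment $\M$ is a structural causal model \cite{pearl} in which action $a$ in context $x$ produces the outcome $Y_a=f_Y(a,x,E^Y)$. The noise $E^Y$ is independent of the action and the context. Since one noise variable determines every $Y_a$, these outcomes have a joint distribution. An \emph{outcome distributional shift} is any change to the mechanism $f_Y$, to the distribution of $E^Y$, or to both.

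\subsection{Decision theoretic setup}

We fix a context $x$, work conditionally on it, and drop it from the notation. The user has a utility $U(a,y)$, and $a_0$ denotes the default action in this context. A \emph{factual objective} is any real function $J(a,y)$. With $z_+=\max\{z,0\}$, the expected utility, objective value and counterfactual harm of an action are
\begin{equation}\label{eq:defs}
\EU(a)=\mathbb E\,U(a,Y_a),\qquad
\EJ(a)=\mathbb E\,J(a,Y_a),\qquad
\EH(a)=\mathbb E\big(U(a_0,Y_{a_0})-U(a,Y_a)\big)_+ .
\end{equation}

As in RBT's proof \cite[Appendix K]{rbt}, the agent in the shifted environment may be restricted to a choice between two \emph{options}. An option is an action or a fixed random mixture of actions (a soft intervention). The quantities \eqref{eq:defs} extend to mixtures by averaging. An option \emph{uses} the actions to which it gives positive probability.

\begin{dfn}[Harmful options \& objectives]\label{def:harmful}
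An option $\sigma$ is strictly harmful if some available option $\tau$ has $\EU(\tau)\ge \EU(\sigma)$ and $\EH(\tau)<\EH(\sigma)$. The objective $J$ is strictly harmful if some policy maximizing $\EJ$ selects a strictly harmful option with positive probability.
\end{dfn}

\begin{dfn}[Outcome dependence]\label{def:dependence}
Write $l_i=\min_y U(a_i,y)$ and $r_i=\max_y U(a_i,y)$. The utility is outcome dependent for $a_0,a_1,a_2$ if $l_i<r_k$ whenever $i\ne k$.
\end{dfn}

\section{Every factual objective has a harmful tie}\label{sec:main}

The following is RBT's Theorem 4, with the conventions of its proof written out.

\begin{theorem}[Richens, Beard and Thompson]\label{thm:main}
Suppose that in some context $U$ is outcome dependent for the default action $a_0$ and two other actions $a_1,a_2$, and that $U(a_0,\cdot)$ is not constant. Then for every factual objective $J$ there are an outcome distributional shift and a pair of options such that $J$ is strictly harmful when choosing between them in the shifted environment. {\normalfont (Proof: see Appendix \ref{app:main}).}
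\end{theorem}

The answer to Question 1 is as follows. Give the three actions the same expected utility. The action with the middle objective value then ties with a mixture of the other two, in utility and in objective. So $J$ is strictly harmful unless these options also tie in harm. That last tie can be broken by exchanging one action's outcomes on two equally likely events, which neither $\EU$ nor $\EJ$ can detect.

The statement printed in \cite{rbt} does not mention the restricted choice, the mixtures, or the non-constant default utility. Its proof uses all three. It restricts the agent to one action and one mixture, and the proof of its Lemma 2 assumes that neither the default nor the perturbed action has constant utility. We need this assumption only for the default. None of the three conventions can be dropped (Question 2). In particular, the printed statement is false if it is read with every action always available.

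\begin{proposition}[The conventions are necessary]\label{prop:needed}\leavevmode
\begin{enumerate}
\item For every $U$, some factual objective is never strictly harmful when $a_0$ is an available option.
\item If $U(a_0,\cdot)$ is constant, some factual objective is never strictly harmful, whichever options are available.
\item For some $U$ satisfying the hypotheses of Theorem \ref{thm:main}, there is a factual objective that is never strictly harmful on any set of unmixed actions.
\end{enumerate}
{\normalfont (Proof: see Appendix \ref{app:needed}).}
\end{proposition}

Ties are also unavoidable in Theorem \ref{thm:main}, since the objective $J=U$ never strictly prefers an option to one of at least equal utility. However, breaking them cleverly does not help. RBT's argument shows this too, although their theorem does not state it, and a few more lines recover it from our construction.

\begin{proposition}[Tie-breaking does not help]\label{prop:uniform}
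Under the hypotheses of Theorem \ref{thm:main} there are two options and two shifted environments, with identical outcome distributions for each action, such that each option is strictly harmful in one of the environments. Hence any rule that chooses using only these distributions selects a strictly harmful option with positive probability in one of them. {\normalfont (Proof: see Appendix \ref{app:uniform}).}
\end{proposition}

\section{Illustration: Penalizing treatment}\label{sec:illustration}

Let $a_0$ be no treatment, let $a_1,a_2$ be two drugs, and let $U(a_i,y)=y\in\{0,1\}$ indicate recovery. A cautious designer penalizes the drugs by setting $J(a_i,y)=y-i/10$.

Start with an environment in which the same half of the patients recover under every action. Drug $a_1$ has expected utility $0.5$ and objective value $0.4$, and so does a fair coin toss between $a_0$ and $a_2$. Neither option causes harm. Now exchange the outcomes of $a_1$ between the two halves of the population. All recovery rates stay the same, so $a_1$ remains an optimal choice. But it now harms half of the patients, while the coin toss still harms none.

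\section{Related work}\label{sec:related}

The only earlier proof of Theorem \ref{thm:main} that we know is RBT's \cite[Appendix K]{rbt}. It constructs models with independent potential outcomes (Lemma 1). It perturbs their noise distribution in two directions, checks that the results are distributions with the right marginals, and shows by cases that the harm changes (Lemma 2). It then uses the zero harm of the default (Lemma 3) and the positive harm of the other actions to obtain two options of equal harm, treating equal and unequal harms separately.

We keep two ideas from that proof: concentrating each action on its best and worst outcomes so that the expected utilities agree, and changing a joint distribution while fixing its marginals. The new step is to equalize the objective rather than the harm. The harms then need not be compared, calibrated or moved in both directions, and any one change suffices. So we can dispense with independent outcomes and use a single uniform noise variable, for which the exchange visibly preserves the marginals. The exchange itself is the elementary move behind classical inequalities for distributions with fixed marginals \cite{css,tchen}. Matching a middle alternative with a lottery over the extremes is familiar from expected utility theory \cite{vnm}.

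That marginals do not determine harm is well known, and sharp bounds are given in \cite{tian,kallus}. Koch and Imai \cite{koch} show that differences of counterfactual risks are identifiable exactly when the loss is additive in the potential outcomes, up to a term that does not depend on the decision. Our inequality \eqref{eq:swap} is an instance of non-additivity, but we do not use their theorem. Scauda, Freidling and Zhao \cite{scauda} optimize policies under a constraint on the worst-case harm compatible with the marginals.

\section{Conclusion}

Among three actions of equal expected utility, a factual objective is always indifferent between two different options, and the outcome statistics do not force those options to be equally harmful. This is all that RBT's theorem requires. The theorem concerns an objective's ability to rank options, including randomized ones. It does not prevent an agent from avoiding harm by always taking the default action.

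\section*{Appendices}
\appendix

\section{}\label{app:main}

This appendix proves Theorem \ref{thm:main}.

\begin{proof}
Suppose first that $l_i<r_i$ for all three actions.

\medskip
\noindent\textbf{Step 1: tie the utilities.} By outcome dependence there is an $m$ with $l_i<m<r_i$ for all $i$. Choose $p_i\in(0,1)$ with $p_ir_i+(1-p_i)l_i=m$. Adjoin to the noise an independent variable $e$, uniform on $[0,1)$. In context $x$, let $a_i$ produce a fixed best outcome (utility $r_i$) if $e<p_i$, and a fixed worst outcome (utility $l_i$) otherwise. Leave the rest of the mechanism unchanged. In this shifted environment $\M$, each $a_i$ has expected utility $m$.

\medskip
\noindent\textbf{Step 2: tie the objective.} The median of $\EJ(a_0),\EJ(a_1),\EJ(a_2)$ is a convex combination of the other two values. Let $\sigma$ be the median action and $\tau$ the corresponding mixture of the other two actions. Then $\EU(\sigma)=\EU(\tau)$ and $\EJ(\sigma)=\EJ(\tau)$. In the choice between them both maximize $\EJ$, so $J$ is strictly harmful in $\M$ unless $\EH(\sigma)=\EH(\tau)$. Assume that this equality holds.

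\medskip
\noindent\textbf{Step 3: break the tie in harm.} The options use disjoint sets of actions, so some $a_k\ne a_0$ is used by exactly one of them. Let $\varepsilon=\min\{p_0,p_k,1-p_0,1-p_k\}>0$. Both $a_0$ and $a_k$ produce their best outcomes for $e\in[0,\varepsilon)$ and their worst for $e\in[1-\varepsilon,1)$. Form $\M'$ by exchanging the outcomes of $a_k$ on these two intervals. Their contribution to $\EH(a_k)$ strictly increases:
\begin{equation}\label{eq:swap}
\underbrace{\varepsilon(r_0-r_k)_+ +\varepsilon(l_0-l_k)_+}_{\text{in }\M}
\;<\;\varepsilon(r_0-m)+\varepsilon(m-l_k)
\;=\;\underbrace{\varepsilon(r_0-l_k)_+ +\varepsilon(l_0-r_k)_+}_{\text{in }\M'},
\end{equation}
because $l_0,l_k<m<r_0,r_k$. No other action's harm changes, and no action's outcome distribution changes. So in $\M'$ the options still tie in $\EU$ and $\EJ$ but differ in $\EH$, and $J$ is strictly harmful.

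\medskip
Finally, Definition \ref{def:dependence} allows one non-default action, say $a_2$, to have constant utility. Take $m$ to be this constant and $p_2=1/2$. Outcome dependence gives $l_i<m<r_i$ for $i=0,1$, so the same steps apply with $k=1$ if either option uses $a_1$. Otherwise the options are $a_0$ and $a_2$, whose harms $0$ and $p_0(r_0-m)$ already differ in $\M$.
\end{proof}

\section{}\label{app:needed}

This appendix gives the three objectives of Proposition \ref{prop:needed}.

\begin{proof}
1. Let $J(a,y)$ be $1$ if $a=a_0$ and $0$ otherwise. The only maximizer is $a_0$. It is not strictly harmful, since $\EH(a_0)=0$ and harm is never negative.

2. If $U(a_0,\cdot)=c$, let $J=U-(c-U)_+$. Then $\EJ=\EU-\EH$ for every option in every environment, so a strictly harmful option cannot maximize $\EJ$.

3. Take three actions and outcomes $y\in\{-1,1\}$, and set
\[
U(a_0,y)=U(a_1,y)=y,\qquad U(a_2,y)=10y,\qquad J(a_i,y)=U(a_i,y)-i .
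\]
If $J$ were strictly harmful, there would be actions with $\EJ(a_i)\ge\EJ(a_k)$, $\EU(a_k)\ge\EU(a_i)$ and $\EH(a_k)<\EH(a_i)$. The first two inequalities give $i\le k$, and the third gives $i\ne k$ and $i\ne0$. Hence $i=1$, $k=2$ and $\EU(a_2)\le\EU(a_1)+1\le2$. It follows that $P(Y_{a_2}=-1)\ge 2/5$. On this event the utility of $a_2$ is at least $9$ below that of the default. Thus $\EH(a_2)\ge18/5>2\ge\EH(a_1)$, a contradiction.
\end{proof}

\section{}\label{app:uniform}

This appendix proves Proposition \ref{prop:uniform}, by combining the exchange above with RBT's idea of diluting an action with the default.

\begin{proof}
Relabel $a_1,a_2$ so that $l_1<r_1$. Construct $\M$ as in Appendix \ref{app:main}, except that $a_2$ produces its best outcome when $e\ge1-p_2$ and its worst otherwise. For small $e$ the default has utility $r_0$ and $a_2$ has utility $l_2<r_0$, so $c=\EH(a_2)>0$. The exchange of Step 3 with $k=1$ gives an environment $\M'$ with the same outcome distributions and the same $c$, in which $\EH(a_1)$ has risen from $h$ to some $h'>h$.

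Put $b=(h+h')/2>0$. Let $\sigma$ play $a_1$ with probability $s=\min\{1,c/b\}$, and let $\tau$ play $a_2$ with probability $t=\min\{1,b/c\}$, each playing $a_0$ otherwise. Both have expected utility $m$, and $sh<sb=tc<sh'$. Therefore $\tau$ is strictly harmful in $\M$ and $\sigma$ is strictly harmful in $\M'$. A rule that sees only the outcome distributions follows the same policy in both environments, and that policy selects at least one of the options with positive probability.
\end{proof}

\end{document}
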